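# Sharp Last-Iterate Rates of Multiplier Methods for Separable Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a convex program with a Karush–Kuhn–Tucker (KKT) pair, the proximal method of multipliers with a constant step has residual $o(k^{-1/2})$. We determine how much separability improves this rate in finite dimensions. If the objective and the real-valued constraints are separable and a KKT pair exists, then the residual, constraint violation and objective error of the last iterate are $o(k^{-3/4})$. For the residual and the constraint violation this is optimal, even under Slater's condition. If the constraints are moreover affine, the residual is $O(1/k)$, with a constant depending only on the constraint matrix, the step and the initial distance to a KKT pair. This second bound also holds for ADMM and the primal-dual hybrid gradient method, and it has a version that needs no multipliers. Without separability, the exponent $1/2$ is optimal already in two variables.

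## 1. Introduction

This paper concerns the program

$$(P)\qquad \inf\{f(x): g_i(x)\le 0,\ i=1,\dots,n\},$$

in which $f$ is proper, lower semicontinuous and convex on $\mathbb R^m$, and the $g_i$ are real-valued and convex. Put $g=(g_1,\dots,g_n)$. Given $c>0$ and $z_0\in\mathbb R^m\times\mathbb R^n_+$, the proximal method of multipliers [16] generates $z_k=(x_k,y_k)$ by

$$x_k=\arg\min_x\Big\{f(x)+\tfrac1{2c}\|(y_{k-1}+cg(x))^+\|^2+\tfrac1{2c}\|x-x_{k-1}\|^2\Big\},\qquad y_k=(y_{k-1}+cg(x_k))^+. \tag{1}$$

The residual $v_k=\|z_k-z_{k-1}\|$ controls the violation of the KKT conditions at $z_k$. If a KKT pair exists, then $v_k=o(k^{-1/2})$; see [2, 5]. The same exponent governs the last iterate of the alternating direction method of multipliers (ADMM) [5, 8] and of the primal-dual hybrid gradient method (PDHG) [13]. It is optimal in Hilbert space [5], and also when the instance may depend on $k$ [6]. For a recent negative result on averaged ADMM iterates, see [4]. Faster rates are usually obtained by assuming an error bound [10, 14] or by changing the algorithm [11].

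In duality theory, separability can replace regularity assumptions. Feasible separable convex programs have no duality gap, by theorems of Rockafellar [17] for affine constraints and Tseng [19] for nonlinear ones. Li and Jeyakumar [12] deduced an $\epsilon$-subgradient multiplier rule that needs no constraint qualification. Our aim is to show that separability also makes the standard multiplier methods converge faster, and to find the exact exponents. For each fixed program with a KKT pair, the residual of (1) behaves as follows.

| Data | Residual | Optimality of the exponent |
|---|---|---|
| $f$ separable, $g_i$ affine | $o(k^{-1})$ (Corollary 3.3) | Remark 3.4 |
| $f$ and $g_i$ separable | $o(k^{-3/4})$ (Theorem 4.3) | Theorem 4.5 |
| general | $o(k^{-1/2})$ (known) | Example 3.5 |

No smoothness, strict convexity, strict complementarity or error bound is assumed.

The first row comes from a nonasymptotic inequality, Theorem 3.2, whose constant does not depend on the convex functions. It applies to ADMM and PDHG as well, and so covers these methods on linear programs, convex network flows and $\ell_1$-regularized regression. It requires neither feasibility nor multipliers; for qualitative results in such situations, see [18]. The second row is asymptotic, is proved for (1) only, and needs a multiplier (Example 4.6).

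The closest earlier result known to us is the $O(1/k)$ residual bound of Davis and Yin [5] for Douglas–Rachford splitting on the real line. Our main tool is the conformal decomposition of vectors in a subspace [15], which also underlies the proximity theorems of [9]. Inequality (9) below is a form of angle-boundedness (cf. [1]). For nonlinear constraints we replace it by a one-sided inequality, Proposition 4.2.

Section 2 collects the background. Section 3 treats affine constraints, and Section 4 proves the rate $o(k^{-3/4})$ and its optimality.

## 2. Preliminaries on Proximal Iterations and Elementary Vectors

A function on $\mathbb R^m$ is *separable convex* if it equals $\sum_l f_l(x_l)$ with each $f_l$ proper, lower semicontinuous and convex on $\mathbb R$. Its subdifferential is the product of the sets $\partial f_l(x_l)$. We write $\Delta z_k=z_k-z_{k-1}$, and $\|z\|_Q^2=\langle Qz,z\rangle$ for a symmetric positive semidefinite matrix $Q$.

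For two sequences with $z_k^*=-Q\Delta z_k$ and $z_k'^*=-Q\Delta z_k'$, expanding the squares gives

$$\|z_{k-1}-z'_{k-1}\|_Q^2-\|z_k-z'_k\|_Q^2=\|\Delta z_k-\Delta z'_k\|_Q^2+2\langle z_k^*-z_k'^*,z_k-z'_k\rangle. \tag{2}$$

Let $L(x,y)=f(x)+\langle y,g(x)\rangle$. For $z=(x,y)$ with $y\ge0$, let $T(z)$ consist of the vectors $z^*=(x^*,y^*)$ of the form

$$x^*=u+\sum_i y_i\zeta_i,\qquad y^*=-g(x)-\sigma, \tag{3}$$

where $u\in\partial f(x)$, $\zeta_i\in\partial g_i(x)$, $\sigma\ge0$ and $\langle y,\sigma\rangle=0$. The zeros of $T$ are the KKT pairs. Two points of its graph satisfy

$$\langle z^*-z'^*,z-z'\rangle\ \ge\ \sum_i y_i'\big(g_i(x)-g_i(x')-\langle\zeta_i',x-x'\rangle+\sigma_i\big)\ \ge 0. \tag{4}$$

Indeed, the left side is the sum of the middle expression, its counterpart with the points exchanged, and $\langle u-u',x-x'\rangle$.

**Lemma 2.1 ([16]).** *The iterate $z_k$ in (1) is the unique solution of $-\Delta z_k/c\in T(z_k)$. If a KKT pair exists, then $z_k$ converges to one.*

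We call a finite or infinite sequence generated by (1) an *orbit*. By (2) and (4), the distance between two orbits is nonincreasing. In particular $v_k$ is nonincreasing, and $kv_k^2\le\|z_0-\bar z\|^2$ for every KKT pair $\bar z$.

Since the subproblems are strongly convex, each iterate depends continuously on real-valued data $f,g$ under locally uniform convergence. All these facts also hold for affine equality constraints, with unrestricted multipliers.

A vector $e$ *conforms* to $v$ if $e_jv_j>0$ whenever $e_j\neq0$. The *elementary vectors* of a subspace are its nonzero vectors of minimal support. After normalization there are finitely many.

**Lemma 2.2 ([15]).** *Every vector of a subspace of $\mathbb R^p$ is a nonnegative combination of elementary vectors that conform to it.*

**Lemma 2.3.** *Suppose that finitely many points $(F_j,X_j)\in\mathbb R^2$ satisfy $(F_i-F_j)(X_i-X_j)\ge0$ for all $i,j$. Then*

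$$\max_{i,j}|F_i-F_j|\cdot\max_{i,j}|X_i-X_j|\le\sum_{i<j}(F_i-F_j)(X_i-X_j).$$

**Proof.** The points are totally ordered coordinatewise. The left side is the term belonging to the least and the greatest point. □

## 3. Separable Convex Functions and a Uniform $O(1/k)$ Bound

Let $\Phi$ be separable convex on $\mathbb R^p$, let $K$ be skew-symmetric, and let $Q$ be symmetric positive semidefinite. We study sequences satisfying

$$-Q\Delta z_k\in Kz_k+\partial\Phi(z_k)\qquad(k\ge1). \tag{5}$$

For the problem of minimizing $f(x)+G(Ax)$ with separable convex $f,G$, take

$$\Phi(x,y)=f(x)+G^*(y),\qquad K(x,y)=(A^Ty,-Ax). \tag{6}$$

This includes $(P)$ with affine constraints. As is well known (see [3, 7]), the choices

$$Q=c^{-1}I,\qquad Q=\begin{pmatrix}c_1^{-1}I&-A^T\\-A&c_2^{-1}I\end{pmatrix}\ \ (c_1c_2\|A\|^2\le1),\qquad Q=\begin{pmatrix}cA^TA&A^T\\A&c^{-1}I\end{pmatrix}$$

give method (1), PDHG and ADMM, respectively. For ADMM one pairs each multiplier with the next $x$-iterate.

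Put $R=Q^{1/2}$ and $S=\{(z,u,\delta)\in\mathbb R^{3p}:Kz+u+R\delta=0\}$. Define $\kappa=\kappa(K,Q)$ to be the least number, not smaller than $1$, such that

$$\sqrt p\,\|z\|_Q\le\kappa\|\delta\|_1\quad\text{for all elementary vectors $(z,u,\delta)$ of $S$ with $\delta\ne0$.}$$

**Lemma 3.1.** *For $(z,u,\delta)$ and $(z',u',\delta')$ in $S$,*

$$|\langle\delta,Rz'\rangle|\le\kappa\|\delta\|\,\|\delta'\|+\sum_l\big(|u_lz'_l|+|z_lu'_l|\big).$$

**Proof.** Decompose $(z',u',\delta')$ by Lemma 2.2. Let $(\hat z,\hat u,0)$ be the sum of the terms whose third component vanishes. Conformality gives $|\hat z_l|\le|z'_l|$ and $|\hat u_l|\le|u'_l|$. It also shows that the $\ell_1$-norms of the third components add up to $\|\delta'\|_1$. Hence $\|z'-\hat z\|_Q\le\kappa\|\delta'\|$. Finally, as $K$ is skew-symmetric and $K\hat z=-\hat u$,

$$\langle\delta,R\hat z\rangle=-\langle u,\hat z\rangle-\langle z,\hat u\rangle.\qquad\square$$

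**Theorem 3.2.** *Let $\Phi$ be separable convex. Every sequence satisfying (5) obeys*

$$\|z_k-z_{k-1}\|_Q\le\frac{2^{15}\kappa(K,Q)}{k}\,\max_{j\le k}\|z_j-z_0\|_Q\qquad(k\ge1). \tag{7}$$

**Proof.** Write $\delta_k=R\Delta z_k$, $v_k=\|\delta_k\|$ and $D_k=\max_{j\le k}\|z_j-z_0\|_Q$. By (5), $(z_k,u_k,\delta_k)\in S$ for some $u_k\in\partial\Phi(z_k)$. For $i,j\ge1$, identity (2) gives

$$E_{ij}:=\|\delta_i-\delta_j\|^2+2\langle u_i-u_j,z_i-z_j\rangle=\|z_{i-1}-z_{j-1}\|_Q^2-\|z_i-z_j\|_Q^2. \tag{8}$$

Since $E_{ij}\ge0$, the distance $\|z_{k+h}-z_k\|_Q$ is nonincreasing in $k$ for each $h$.

Apply Lemma 3.1 to two differences of the vectors $(z_k,u_k,\delta_k)$, and Lemma 2.3 in each coordinate. For any four indices this yields

$$|\langle\delta_{j_1}-\delta_{j_2},R(z_{j_3}-z_{j_4})\rangle|\le\kappa\sum_{1\le s<t\le4}E_{j_sj_t}. \tag{9}$$

For $h\ge1$ put

$$W_k^h=R(z_{k+2h}-z_{k+h})-R(z_{k+h}-z_k)=\sum_{i=1}^h(\delta_{k+h+i}-\delta_{k+i}).$$

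Taking the inner product of these two expressions writes $\|W_k^h\|^2$ as a sum of $2h$ terms covered by (9). Each is bounded by $\kappa$ times a sum of six quantities $E_{k+s,k+t}$, where $0\le s,t\le2h$ do not depend on $k$. For $N\ge1$, (8) gives $\sum_{k\ge N}E_{k+s,k+t}\le(2hv_N)^2$. Therefore

$$\sum_{k\ge N}\|W_k^h\|^2\le48\kappa h^3v_N^2.$$

If $M$ is a power of two, then

$$\delta_{k+1}=\frac{R(z_{k+M}-z_k)}M-\sum_{h=1,2,4,\dots,M/2}\frac{W_k^h}{2h}.$$

Take $\ell_2$-norms over $N\le k<2N$. Using $\sum_h\sqrt{12h}\le9\sqrt M$, we obtain

$$v_{2N}\le D_M/M+9\sqrt{\kappa M/N}\;v_N.$$

Choose a power of two $H$ with $1296\kappa\le H<2592\kappa$. For powers of two $N\ge H$, the choice $M=N/H$ gives

$$2Nv_{2N}\le2HD_N+\tfrac12Nv_N.$$

For $N\le H$ we have $Nv_N\le Hv_1\le HD_N$. By induction, $Nv_N\le4HD_N$ for all powers of two. Monotonicity of $v_k$ now gives $kv_k\le8HD_k$ for all $k$. □

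The maximum in (7) can be estimated through $\epsilon$-subgradient multipliers of the kind studied in [12].

**Corollary 3.3.** *In the setting of Theorem 3.2, suppose that $-K\hat z\in\partial_\epsilon\Phi(\hat z)$ for some $\epsilon\ge0$. Then*

$$\|\Delta z_k\|_Q\le2^{15}\kappa\left(\frac{2\|z_0-\hat z\|_Q}{k}+\sqrt{\frac{2\epsilon}k}\right).$$

*If $(P)$ has a separable objective, affine constraints and a KKT pair, then the residual of (1) is $o(1/k)$.*

**Proof.** We have $\langle -Q\Delta z_k,z_k-\hat z\rangle=\langle u_k+K\hat z,z_k-\hat z\rangle\ge-\epsilon$. Hence $\|z_k-\hat z\|_Q^2\le\|z_0-\hat z\|_Q^2+2k\epsilon$, and (7) gives the estimate. For the last assertion, apply (7) to the sequence started at $z_{\lfloor k/2\rfloor}$ and use Lemma 2.1. □

In the setting (6), the least admissible $\epsilon$ is the duality gap at $\hat z$. By [17], it can be made arbitrarily small whenever the optimal value is finite.

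**Remark 3.4.** (i) If $A$ in (6) is totally unimodular and $Q=I$, the elementary vectors of $S$ are multiples of $\{0,\pm1\}$-vectors. Hence $\kappa\le p$.

(ii) The linear dependence on $\kappa$ is optimal. Take $\Phi=0$, $Q=I$ and $K(x,y)=\omega(y,-x)$ on $\mathbb R^2$, with $\omega>0$ small (cf. [6]). Then $\kappa=\sqrt2/\omega$ and $v_k=\omega(1+\omega^2)^{-k/2}\|z_0\|$. So $kv_k$ has order $\kappa\|z_0\|$ when $k$ is near $\omega^{-2}$.

(iii) The exponent $1$ is optimal. For the unconstrained objective $|x|^q$ with $q>2$ and $x_0\ne0$, the residual has order $k^{-(q-1)/(q-2)}$.

Without separability there is no improvement over the general rate.

**Example 3.5.** Let $0<\epsilon_k\to0$. We construct a Lipschitz convex $F$ on $\mathbb R^2$ such that $\inf\{F(r,s):s=0\}$ has a KKT pair, and the orbit with $c=1$, $z_0=0$ satisfies $v_k\ge\epsilon_kk^{-1/2}$ infinitely often. With $z=(r,s,y)$, the iteration reads

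$$(-\Delta r,-\Delta s-y)\in\partial F(r,s),\qquad\Delta y=s.$$

Suppose that $F\ge0$ is convex and vanishes near some point of the axis $s=0$. Fix $a>0$. The orbit for $F+a|s|$ converges. Choose $\bar z=(\bar r,0,0)$ different from its limit and $b\in(0,a)$ such that $F$ vanishes within distance $2b$ of $(\bar r,0)$, and

$$\|z_N-\bar z\|>b,\qquad v_N<b/100$$

for some $N$. These inequalities persist for $F_\omega=F+a|s-\omega(r-\bar r)|$ when $\omega>0$ is small.

The only KKT pair for $F_\omega$ is $\bar z$. Its orbit therefore has a later point with $0.99b\le\|z_k-\bar z\|\le b$. Since $|s_k|\le v_k$, this point lies within $b/50$ of the plane $s=\omega(r-\bar r)$.

On the disc of radius $b$ about $\bar z$ in that plane, use the complex coordinate $\sqrt{1+\omega^2}(r-\bar r)+\mathrm iy$. The iteration multiplies it by $(1-\mathrm i\nu)^{-1}$, where $\nu=\omega/\sqrt{1+\omega^2}$. Compare our orbit with the orbit of the projection of $z_k$ onto the plane. After $J=\lceil\omega^{-2}\rceil$ further steps, the next half turn takes at most $4/\omega$ steps and moves our orbit by at least $b$. Thus $\sqrt J\,v_J\ge b/4>\epsilon_J$ for small $\omega$.

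The inequality $\sqrt Jv_J>\epsilon_J$ persists for $F+a(|s-\omega(r-\bar r)|-\tau)^+$ with small $\tau>0$. This function again vanishes near a point of the axis. Starting from $F=0$, repeat the construction with $\omega(1+|\bar r|)\le1$ and with summable values of $a$, each small enough to preserve the earlier strict inequalities. The functions converge locally uniformly. Their zero sets on the axis are nested nonempty compact intervals, so the limit program has a KKT pair with multiplier $0$.

For a large constant $t$, the objective $F-ts$ with the constraint $s\le0$ has the same orbit, with multiplier $t+y$. So the example can be put in the form $(P)$.

## 4. Convex Programs with Nonlinear Separable Constraints

Replacing $f,g$ by $cf,cg$, we may assume that $c=1$. We first establish a one-sided counterpart of Lemma 3.1.

Let $I$ be a finite set, partitioned into singletons and ordered pairs $(e,e')$. Let $U,V$ be subspaces of $\mathbb R^m\times\mathbb R^n\times\mathbb R^I$ such that

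$$\langle a,x\rangle+\langle y,b\rangle=\langle F,X\rangle\quad\text{for all }\mathbf u=(a,y,F)\in U,\ \mathbf v=(x,b,X)\in V. \tag{10}$$

**Lemma 4.1.** *There are $\eta,C>0$ such that $\langle a,x\rangle\ge-CE$ whenever $\mathbf u\in U$, $\mathbf v\in V$ and $E\ge0$ satisfy:*

(i) *$\|a\|^2\le E$, $\|b\|^2\le E$, and $|F_hX_h|\le E$ for every singleton $h$;*

(ii) *for every pair $(e,e')$,*

$$|F_eX_e+F_{e'}X_{e'}|\le E,\qquad F_{e'}X_{e'}\le0,\qquad|F_e|\le\eta|F_{e'}|.$$

**Proof.** By scaling, it suffices to treat $E=1$. If the assertion fails, there is a sequence of admissible $(\mathbf u,\mathbf v)$ with $\eta\to0$ and $\langle a,x\rangle\to-\infty$. We suppress its index.

Take conformal decompositions $\mathbf u=\sum\lambda_\alpha\mathbf u^\alpha$ and $\mathbf v=\sum\mu_\beta\mathbf v^\beta$ with positive coefficients. Pass to a subsequence along which the elementary vectors are fixed. We may also assume that the coefficients, the nonzero quantities $|F_h|,|X_h|,|F_hX_h|$, and all their ratios converge in $[0,\infty]$.

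Write $\mathbf u=\mathbf u^0+\mathbf u^\infty$ and $\mathbf v=\mathbf v^0+\mathbf v^\infty$, separating the terms with bounded and unbounded coefficients. By conformality, a bounded coordinate vanishes in every elementary vector with an unbounded coefficient. In particular, $a^\infty=0$ and $b^\infty=0$. Thus (10), applied to $\mathbf u^0$ and $\mathbf v^\infty$, gives

$$\langle a,x\rangle=\sum_{h\in I}F_h^0X_h^\infty+O(1),\qquad|F_h^0X_h^\infty|\le|F_hX_h|. \tag{11}$$

For a pair put $\Pi_e=F_eX_e$. By (ii), $\Pi_e\ge-1$ and $|F_{e'}X_{e'}|=\Pi_e+O(1)$. If $\Pi_e\to\infty$, it follows that $X_{e'}=o(|X_e|)$. Call the pair *critical* if $\Pi_e$, $|F_{e'}|$ and $|X_e|$ all tend to infinity.

Singletons, and pairs with bounded $\Pi_e$, contribute $O(1)$ to (11). If $F_{e'}$ is bounded, so is $F_e$, and the pair contributes $F_eX_e+F_{e'}X_{e'}+O(1)=O(1)$. If $\Pi_e\to\infty$ and $X_e$ is bounded, then $X_{e'}$ is bounded and the pair contributes $0$. Hence critical pairs exist.

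A critical pair contributes $(1+o(1))\Pi_e$ if $F_e$ is bounded, and $o(\Pi_e)$ otherwise. Call it *dominant* if $\Pi_e$ has the largest order among critical pairs. If some dominant pair had bounded $F_e$, the sum in (11) would tend to $+\infty$. So $|F_e|\to\infty$ for every dominant pair.

Choose a dominant pair for which $|F_e|$ has the least order. Choose $\alpha,\beta$ with

$$F_e^\alpha\ne0,\quad X_e^\beta\ne0,\quad\lambda_\alpha\asymp|F_e|,\quad\mu_\beta\asymp|X_e|.$$

Both coefficients are unbounded, so $a^\alpha=0$, $b^\beta=0$, and $\langle F^\alpha,X^\beta\rangle=0$ by (10). Since $F_e^\alpha X_e^\beta>0$, some index $h$ has $F_h^\alpha X_h^\beta<0$. Conformality gives

$$F_hX_h<0,\qquad F_e=O(|F_h|),\qquad X_e=O(|X_h|).$$

Thus $F_hX_h\to-\infty$, and $h$ must be the second member of a pair $(j,j')$. The displayed relations show that this pair is critical and dominant. Hence $|F_hX_h|=O(\Pi_e)$, and so $F_h=O(|F_e|)$. By (ii), $F_j=o(|F_e|)$. This contradicts the choice of $e$. □

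For points $P=(z,z^*)$ and $P'=(z',z'^*)$ of the graph of $T$, put

$$\mathcal D(P,P')=\langle z^*-z'^*,z-z'\rangle\ge0.$$

**Proposition 4.2.** *Let $f$ and the real-valued $g_i$ be separable convex. Let $\bar z=(\bar x,\bar y)$ be a KKT pair, and put $\bar P=(\bar z,0)$. There is a constant $C$ such that*

$$\langle x^*,x'-\bar x\rangle\ge-C\Big(\|z^*\|^2+\|z'^*\|^2+\mathcal D(P,P')+\mathcal D(P,\bar P)+\mathcal D(P',\bar P)\Big) \tag{12}$$

*for all $P,P'$ in the graph of $T$ with $z$ sufficiently close to $\bar z$.*

**Proof.** Assume $\bar x=0$. Using the one-sided derivatives at $0$, write

$$g_i(x)=g_i(0)+\sum_l\big(A_{il}x_l+B_{il}x_l^++\rho_{il}(x_l)\big).$$

Here $B_{il}\ge0$, and $\rho_{il}\ge0$ is convex with $\rho_{il}(0)=\rho_{il}'(0)=0$.

Fix a representation (3) of each graph point. Write $\zeta_{il}=A_{il}+B_{il}\theta_{il}+\pi_{il}$, where $\theta_{il}$ is a subgradient of $(\cdot)^+$ at $x_l$ and $\pi_{il}\in\partial\rho_{il}(x_l)$. Associate with the point two vectors $F,X$ whose entries $(F_h,X_h)$, for all $i,l$, are:

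(a) $(u_l,\ x_l)$;

(b) $(-y_i,\ \sigma_i)$, $\ (-B_{il}y_i(1-\theta_{il}),\ x_l^+)$ and $(-B_{il}y_i\theta_{il},\ (-x_l)^+)$;

(c) $(y_i\pi_{il},\ x_l)$ and $(-y_i,\ \rho_{il}(x_l))$.

Substitution in (3) gives, for any two graph points,

$$\langle F,X'\rangle=\langle x^*,x'\rangle+\langle y,y'^*\rangle+\langle y,g(0)\rangle.$$

Let $U$ be the span of all vectors $(x^*,y-\bar y,F-\bar F)$, and $V$ the span of all vectors $(x,y^*,X-\bar X)$. Taking differences shows that (10) holds and that

$$\mathcal D(P,P')=\langle F-F',X-X'\rangle. \tag{13}$$

The entries (a) lie in the graph of $\partial f_l$, and the entries (b) lie in the graph of the normal cone mapping of $\mathbb R_+$. Each contributes a nonnegative term to (13). Omitting subscripts, the two entries (c) together contribute

$$y\big[\rho(x')-\rho(x)-\pi(x'-x)\big]+y'\big[\rho(x)-\rho(x')-\pi'(x-x')\big]. \tag{14}$$

Both summands are nonnegative.

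Regard the entries (c) as a pair, in the order listed, when $\bar y_i=0$. Regard all other entries as singletons. Let $E$ be twice the bracket in (12). We check the hypotheses of Lemma 4.1 for

$$\mathbf u=(x^*,y-\bar y,F-\bar F),\qquad\mathbf v=(x',y'^*,X'-\bar X).$$

The norm bounds are clear. For entries (a) and (b), Lemma 2.3 applied to $P,P',\bar P$ gives $|(F_h-\bar F_h)(X'_h-\bar X_h)|\le E$.

For the entries (c), note that

$$\pi x'-\rho(x')=[\pi x-\rho(x)]-[\rho(x')-\rho(x)-\pi(x'-x)].$$

Hence (14) implies

$$|y\pi x'-y\rho(x')|\le\mathcal D(P,\bar P)+\mathcal D(P,P'). \tag{15}$$

If $\bar y_i=0$, this is the first condition in (ii). The second holds because $y\rho(x')\ge0$. The third holds near $\bar z$, because $\pi\to0$ as $x\to0$.

If $\bar y_i>0$, we may assume $y_i\le2\bar y_i$. By (14), $\bar y\rho(x')\le\mathcal D(P',\bar P)$. Together with (15), this bounds both $|(y-\bar y)\rho(x')|$ and $|y\pi x'|$ by $E$. Lemma 4.1 now gives (12). □

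**Theorem 4.3.** *Let $f$ and the real-valued $g_i$ be separable convex, and suppose that $(P)$ has a KKT pair. For every $c>0$ and every starting point, the iterates (1) satisfy*

$$\|z_k-z_{k-1}\|=o(k^{-3/4}).$$

*The quantities $\operatorname{dist}(0,T(z_k))$, $\|g(x_k)^+\|$ and $|f(x_k)-\inf(P)|$ are also $o(k^{-3/4})$.*

**Proof.** Take $c=1$. Let $\bar z$ be the limit of the orbit, and assume $\bar x=0$. Put $d_k=\|z_k-\bar z\|$ and $P_k=(z_k,-\Delta z_k)$. For $N,h\ge1$, telescoping (2) gives

$$\sum_{k>N}\big(v_k^2+2\mathcal D(P_k,\bar P)\big)\le d_N^2,\qquad\sum_{k>N}\mathcal D(P_k,P_{k+h})\le2d_N^2,$$

$$\sum_{k>N}\|\Delta z_{k+1}-\Delta z_k\|^2\le v_N^2. \tag{16}$$

Below, $N$ is large and the constants $C_j$ depend on neither $N$ nor $h$.

We first bound the primal steps. Apply (12) to $P_k,P_{k+h}$ and sum over $N<k\le J$. This gives $\sum\langle\Delta x_k,x_{k+h}\rangle\le C_1d_N^2$. Also $\sum\langle\Delta x_k,x_k\rangle\ge-\frac12\|x_N\|^2$. Subtracting,

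$$\sum_{N<k\le J}\ \sum_{i=1}^h\langle\Delta x_k,\Delta x_{k+i}\rangle\le C_2d_N^2.$$

Now $2\langle\Delta x_k,\Delta x_{k+i}\rangle\ge\|\Delta x_k\|^2-\|\Delta x_{k+i}-\Delta x_k\|^2$. By (16) and Minkowski's inequality, the last squares sum over $k>N$ to at most $i^2v_N^2$. Letting $J\to\infty$, we obtain

$$\sum_{k>N}\|\Delta x_k\|^2\le2C_2d_N^2/h+h^2v_N^2. \tag{17}$$

We next transfer this bound to the dual steps. The vector $-\Delta x_k$ is a subgradient of $L(\cdot,y_k)$ at $x_k$, and $\Delta y_k$ is a supergradient of $L(x_k,\cdot)$ on $\mathbb R^n_+$ at $y_k$. Consequently

$$L(z_k)-\|\Delta y_k\|^2\ge L(x_k,y_{k-1})\ge L(z_{k-1})-\langle\Delta x_{k-1},\Delta x_k\rangle. \tag{18}$$

Since $L(\bar x,y_k)\le L(\bar z)\le L(x_k,\bar y)$, the same facts give

$$|L(z_k)-L(\bar z)|\le v_kd_k. \tag{19}$$

Summing (18) therefore yields

$$\sum_{k\ge N+2}\|\Delta y_k\|^2\le v_Nd_N+\sum_{k>N}\|\Delta x_k\|^2.$$

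Use (17), $\|\Delta y_{N+1}\|\le v_N$ and $v_Nd_N\le d_N^2/h+hv_N^2$ to get

$$Nv_{2N}^2\le\sum_{k>N}v_k^2\le C_3d_N^2/h+4h^2v_N^2.$$

Take $h=\lfloor\sqrt N/8\rfloor$ and put $q_N=N^{3/2}v_N^2$. Then $q_{2N}\le C_4d_N^2+q_N/4$. Since $d_N\to0$, we have $q_{2^j}\to0$. Monotonicity of $v_k$ gives $q_k\to0$.

The remaining assertions follow from (19) and the relations

$$-\Delta z_k\in T(z_k),\qquad g(x_k)\le\Delta y_k,\qquad f(x_k)=L(z_k)-\langle y_k,\Delta y_k\rangle.\qquad\square$$

To show that this rate is optimal, we use programs of the form

$$\inf\{\phi(s)+\psi(t):\ \rho(r)-t\le0,\ \ \gamma(w)-r-s\le0\}. \tag{20}$$

Write $z=(w,r,s,t,p,q)$, where $p,q$ are the multipliers. Fix $c=1$ and $z_0=(0,0,0,0,1,0)$. An orbit is characterized by

$$\begin{aligned}&-\Delta w\in q\,\partial\gamma(w),\qquad q-\Delta r\in p\,\partial\rho(r),\qquad q-\Delta s\in\partial\phi(s),\qquad p-\Delta t\in\partial\psi(t),\\&\Delta p=\rho(r)-t+\sigma_1,\qquad\Delta q=\gamma(w)-r-s+\sigma_2,\end{aligned} \tag{21}$$

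where $p,q,\sigma_1,\sigma_2\ge0$ and $p\sigma_1=q\sigma_2=0$.

A *ramp* is a Lipschitz convex function that vanishes on $(-\infty,0]$ and has positive right derivative at $0$. Suppose that $\phi,\psi,\rho$ and $\gamma(\bar w+\cdot)$ are ramps, for some $\bar w\le0$. The solutions of (20) are then the points $(w,0,0,0)$ with $w\le\bar w$, and they admit zero multipliers. By (21), $w_k\ge\bar w$ for all $k$. Hence the orbit of $z_0$ converges to a point

$$(\bar w,0,0,0,d,\bar q),\qquad0\le d\le\psi'(0+),\quad0\le\bar q\le d\rho'(0+).$$

Call such data *admissible* if $0<d\le1$ and $\rho'(0+)\le1/100$.

The next lemma appends a slow oscillation to an admissible orbit. It has amplitude of order $a$ and frequency of order $a^2$, and it lasts for a number of steps of order $a^{-4}$.

**Lemma 4.4.** *Given admissible data and $a>0$, put $\beta=8a/d$ and*

$$\begin{aligned}\tilde\phi(s)&=\phi(s-10a)+4a^3s^+,&\tilde\psi(t)&=\psi(t-a^3)+at^+,\\\tilde\rho(r)&=\rho(r-2a)+a^2r^+,&\tilde\gamma(w)&=\gamma(w)+\beta(w-\bar w+d)^+.\end{aligned}$$

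*For all small $a$, the new data are admissible, with $\bar w$ replaced by $\bar w-d$ and $d$ replaced by a number in $[a/2,a]$. Moreover, their orbit satisfies $\tilde\rho(r_k)-t_k\ge a^3/3$ for some $k\ge d^2a^{-4}/256$.*

**Proof.** All asymptotic notation refers to $a\to0$, with the old data fixed. Let $z_k$ be the new orbit of $z_0$. Since $(\bar w-d,0,\dots,0)$ is a KKT pair, $v_k=O(k^{-1/2})$ uniformly in $a$.

Put $q_*=4a^3/(1+\beta^2)$ and

$$Z(w,p)=(w,\ 0,\ \tilde\gamma(w),\ a^3,\ p,\ q_*).$$

Substitution in (21) shows that $j\mapsto Z(w-j\beta q_*,\,p-ja^3)$ is an orbit while its arguments stay in $[\bar w-d,\bar w]\times[4a,d]$. Call it a *straight orbit*. It lasts $O(a^{-3})$ steps, during which $w$ changes by $O(a)$. For any $z$, put $\hat z=Z(\min\{w,\bar w\},p)$.

*Step 1: the orbit comes within $O(a)$ of a straight orbit.* Choose $N_0$ such that the old orbit is then within $d/100$ of its limit. By continuity in the data,

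$$\|z_{N_0}-Z(\bar w,d)\|\le d/50+o(1).$$

Follow the straight orbit from $Z(\bar w,d)$. At time $N_1=N_0+\lfloor d/(2a^3)\rfloor$ we obtain $|p-d/2|\le d/20$ and $w\ge\bar w-d/20$. From this time on, $v_k=O(a^{3/2})$.

We claim that $q\le a$ at time $N_1$. Otherwise (21) forces $s\ge10a$, $r\ge2a$ and $\sigma_2=0$. Then $\tilde\gamma(w)\ge11a>\tilde\gamma(\bar w)$, so $w>\bar w$ and $|\Delta w|\ge a\gamma'(\bar w+)$. This contradicts $v_{N_1}=O(a^{3/2})$.

Since $q\le a$, (21) gives $s\le10a$ and $r\le2a$. Also $0\le\tilde\gamma(w)\le r+s+v_{N_1}$ and $t=\tilde\rho(r)-\Delta p$. Thus $r,s,t,q$ and $(w-\bar w)^+$ are $O(a)$. Consequently $\|z_{N_1}-\hat z_{N_1}\|=O(a)$.

*Step 2: the distance improves to $o(a)$.* Compare $z_k$ with the straight orbit $z_k'$ starting from $\hat z_{N_1}$, for $\lfloor d/(4a^3)\rfloor$ steps. Throughout, $p'\ge d/5$. This orbit uses the subgradients $q_*/p'\in\partial\tilde\rho(0)$ and $\beta\in\partial\tilde\gamma(w')$. Hence (4) gives

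$$\mathcal D(P_k,P_k')\ge p'\tilde\rho(r)-q_*r+q_*(\gamma(w)+\sigma_2)\ge q_*(|r|+\gamma(w)+\sigma_2).$$

By (2), the left sides sum to $O(a^2)$. So at some time $N_2$ in this range, $|r|+\gamma(w)+\sigma_2=O(a^2)$. At that time $p=p'+O(a)>0$, and (21) shows that $q$, $t$ and $s-\tilde\gamma(w)$ are $O(a^{3/2})$. Therefore $\|z_{N_2}-\hat z_{N_2}\|=o(a)$.

Follow the straight orbit from $\hat z_{N_2}$ until its $p$-coordinate lies in $[4a,4a+a^3)$. At the corresponding time $N_3$,

$$z_{N_3}=(w_*,0,\tilde\gamma(w_*),0,4a,0)+o(a),\qquad\bar w-d/10\le w_*\le\bar w. \tag{22}$$

*Step 3: the oscillation.* Consider the region

$$\bar w-d\le w\le\bar w,\quad0\le r\le2a,\quad0\le s\le10a,\quad t=a^3,\quad a\le p\le d,\quad q\ge0.$$

A sequence in this region is an orbit if it solves

$$\begin{aligned}&\Delta w=-\beta q,\qquad\Delta r=q-a^2p,\qquad\Delta s=q-4a^3,\\&\Delta p=a^2(r-a),\qquad\Delta q=\beta(w-\bar w+d)-r-s.\end{aligned}$$

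A particular solution, indexed by $j\ge0$, is

$$w=w_*-a^{3/2}-j\beta q_*,\quad r=a,\quad s=\beta(w-\bar w+d)-a,\quad p=q_*/a^2,\quad q=q_*.$$

By the intermediate value theorem, there are $\chi=1+o(1)$ and $\nu=a^2/\sqrt{1+\chi}$ with $(1+\beta^2-\nu^2)\chi=1$. In the coordinates $(w,r,s,p,q)$, the vector

$$\mathbf e=(\beta\chi,\ 1,\ -\chi,\ -\mathrm ia^2/\nu,\ -\mathrm i\nu\chi)$$

is an eigenvector of the matrix of the system, with eigenvalue $\mathrm i\nu$. Add $-0.9a\operatorname{Re}\big((1-\mathrm i\nu)^{-j}\mathbf e\big)$ to the particular solution, and call the result the *model orbit*.

Let $J=\lceil d^2a^{-4}/256\rceil$, so that $2J\beta q_*=d/4+o(1)$. For $0\le j\le2J$, the model has

$$w\in[\bar w-d/2,\bar w],\quad r\in[0.1a,1.9a],\quad s\in[2a,8a],\quad p\in[2a,6a],\quad q\ge3a^3.$$

So it is indeed an orbit. By (22), it starts within $0.15a$ of $z_{N_3}$. It therefore stays within $0.15a$ of $z_{N_3+j}$.

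In this range $|1-\mathrm i\nu|^{-j}\ge0.99$, so the model's $p$-coordinate oscillates with amplitude at least $1.25a$. Between $j=J$ and $j=2J$, it rises by at least $2.4a$ during some interval of at most $5/a^2$ steps. The true coordinate $p_k$ is positive there and rises by at least $2a$. At one of these steps,

$$\tilde\rho(r_k)-t_k=\Delta p_k\ge a^3/3.$$

*Step 4: admissibility.* The new functions are ramps, after the stated translation, with $\tilde\rho'(0+)=a^2$ and $\tilde\psi'(0+)=a$. We have $p_{N_3}\ge3a$, and $v_k<a/2$ thereafter. If $p_k<a/2$ for some $k>N_3$, then $p_k-\Delta t_k<a$. This forces $t_k\le0$, and hence $\Delta p_k\ge0$. So $p_k$ can never fall below $a/2$, and its limit lies in $[a/2,a]$. □

**Theorem 4.5.** *Let $0<\epsilon_k\to0$. There is a program $(P)$ with four variables, two constraints and Lipschitz separable convex data which satisfies Slater's condition, has a KKT pair, and has an orbit with $c=1$ such that*

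$$\|z_k-z_{k-1}\|\ge g_1(x_k)\ge\epsilon_kk^{-3/4}\quad\text{for infinitely many }k.$$

**Proof.** Start with $\phi=\psi=\gamma=(\cdot)^+$ and $\rho=(\cdot)^+/100$. Then $z_0$ is stationary, and these data are admissible with $d=1$.

Apply Lemma 4.4 repeatedly. At each stage it supplies an index $k$ with

$$k^{3/4}g_1(x_k)\ge\tfrac13(d^2/256)^{3/4}.$$

The right side does not depend on $a$, while $k\to\infty$ as $a\to0$. At stage $j$ we can therefore choose $a$ so small that:

- $a\le2^{-j}$ and $\beta\le2^{-j}$;
- the new index $k_j$ exceeds all earlier ones, and $k_j^{3/4}g_1(x_{k_j})>\epsilon_{k_j}$;
- the finitely many earlier strict inequalities remain valid.

The data have uniformly bounded Lipschitz constants and converge locally uniformly. The inequalities pass to the limit in nonstrict form, and $g_1(x_k)\le\Delta p_k\le v_k$.

All the numbers $\bar w$ are at least $-2$. Hence $(-2,0,\dots,0)$ is a KKT pair of the limit program. Taking $s$ and $t$ large in (20) verifies Slater's condition. □

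Our last example, a one-variable form of [12, Example 4.4], shows that Theorem 4.3 needs a multiplier.

**Example 4.6.** Minimize $-x$ subject to $x^2\le0$. The solution $x=0$ has no Lagrange multiplier. With $c=1$, the iteration reads $2y_kx_k=1-\Delta x_k$ and $\Delta y_k=x_k^2$. If $v_k=O(k^{-3/4})$, then $y_k=O(k^{1/4})$ and $2y_kx_k\to1$. This makes $\Delta y_k$ eventually at least a positive multiple of $k^{-1/2}$, a contradiction.
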